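\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\T}{\mathbf{T}}
\newcommand{\E}{\mathbb{E}}
\title{Phantom Calibration and the Worst Scanner Staircase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many calibration scans are needed to harmonize $n$ subjects imaged on a scanner of unknown noise level. Exact invariance with nearly the information of the worst scanner costs $\Theta(n)$ scans in expectation. Any sublinear budget is limited by a \emph{fictitious} scanner, which is as much noisier than the worst as the worst is than the best, and $\Theta(\log n)$ scans suffice to approach that limit. A second step of the same size brings the cost to $\Theta(\log\log n)$, and so on. A constant budget retains $\exp(-\Theta(\log^* n))$ information per subject. If invariance may fail by $\varepsilon$, the same staircase holds with $\min\{n,\log(1/\varepsilon)\}$ in place of $n$.
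\end{abstract}

Moyer and Golland \cite{mg} argue that a scanner-invariant representation is limited by the least informative scanner. When scanners differ only in a known noise level, this limit is easy to reach: add noise to each image until it matches the worst machine. Their paper closes by suggesting that a new scanner should be studied at test time. In imaging this is done with a phantom, an object of known content that can be scanned repeatedly.

How many phantom scans does harmonization take? Estimating the noise level and adding the difference does not give exact invariance, because the law of the estimation error depends on the scanner. Exact invariance is nevertheless possible with a Bernoulli factory \cite{ko,np}, which turns tosses of an unknown coin into a toss whose bias is a prescribed function of the unknown one. Running a factory for each of $n$ subjects takes order $n$ scans.

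We show that a cohort can be harmonized exactly with far fewer scans, and we find the price in information. The trade-off is a staircase. Each additional logarithm applied to the budget adds one copy of the noise gap between the best and the worst scanner. The lower bound covers all adaptive randomized methods. The matching method needs to know only an interval that contains the noise level.

Our invariance condition is known in fair prediction as equalized odds \cite{hps}. Common degradations of several \emph{known} channels are studied in \cite{lhu,kol}. For unknown sources, \cite{np,huber,pln} bound the cost of producing one sample from a prescribed law. Here the method may choose the joint law of the whole cohort, and the savings come from that freedom. Bounds involving $\log^*$ also occur in private learning \cite{bnsv}, in terms of domain size. We know of no earlier form of the present trade-off. The sampling devices that we borrow are credited where they are used.

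\section{Phantom-Calibrated Harmonization methods}

Let $\mathcal Y$ be a set of $k\ge2$ labels (or noiseless images), and let $\pi$ be a distribution on $\mathcal Y$ with full support. Let $L$ generate an irreducible continuous-time Markov chain on $\mathcal Y$, and put
\[
T_v=e^{vL},\qquad \T_v=T_v^{\otimes n}\qquad(v\in\mathbb R).
\]
These matrices have row sums one for all $v$, and positive entries for $v>0$. A scanner is a noise level $s\in\mathcal S$, where $\{a,b\}\subseteq\mathcal S\subseteq[a,b]$ and $0<a<b$. Thus $a$ is the best scanner and $b$ is the worst. Write $\Delta=b-a$. A cohort has labels $y\sim\pi^n$ and images $x\sim\T_s(y,\cdot)$. Examples include symmetric label noise, independent voxel noise, and diffusion of quantized intensities.

A \emph{harmonizer} knows the model and sees $x$, but does not see $s$. It has free private randomness. It may repeatedly choose a phantom $y'\in\mathcal Y$ and receive a fresh draw from $T_s(y',\cdot)$. After an almost surely finite number $\tau$ of scans it outputs $z$, which lies in any standard Borel space. Let $K_s(x,\cdot)$ be the law of $z$. Define
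\[
\text{cost}=\sup_{s,y}\E[\tau\mid y,s],\qquad
\text{rate}=\inf_{s'\in\mathcal S}\frac1n I(y,z\mid s=s').
\]
The harmonizer is \emph{$\varepsilon$-invariant} if
\begin{equation}\label{eq:inv}
\|\T_sK_s(y,\cdot)-\T_{s'}K_{s'}(y,\cdot)\|_{\rm TV}\le\varepsilon
\quad\text{for all }y\in\mathcal Y^n\text{ and }s,s'\in\mathcal S .
\end{equation}
Exact invariance ($\varepsilon=0$) says that $p(z|y,s)=p(z|y)$. This is the identity used in the proof of \cite[Proposition 1]{mg}. It is stronger than the condition $I(z,s)=0$ stated there.

Let $J(v)$ be the mutual information, in nats, between one label drawn from $\pi$ and its image under $T_v$. No rate exceeds $J(b)$. If $s$ were known, applying $\T_{b-s}$ would attain $J(b)$.

Let $N(n,\varepsilon,R)$ be the infimum cost of an $\varepsilon$-invariant harmonizer with rate at least $R$. We write $\log^{(j)}$ and $\exp^{(j)}$ for $j$-fold iterates, which are the identity when $j=0$. Our main result is the following.

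\textbf{Proposition 1 (the staircase):} Let $j\ge0$ be an integer, and suppose that
\[
J\big(b+(j+1)\Delta\big)<R<J\big(b+j\Delta\big).
\]
There are $c,C,m_0>0$, depending only on $L,\pi,a,b,R$, such that
\[
c\log^{(j)}m\ \le\ N(n,\varepsilon,R)\ \le\ C\log^{(j)}m
\]
whenever $m:=\min\{n,\log(1/\varepsilon)\}\ge m_0$. For exact invariance, $m=n$.

The lower bound is proved in Section 1.1 and the upper bound in Section 1.3. In all proofs we rescale $L$ so that $\Delta=1$.

We use three constants of the model.
\begin{itemize}
\item Choose $B$ so that every entry of $\pi$ and $T_a$ is at least $e^{-B}$. The same then holds for $T_v=T_{v-a}T_a$ when $v\ge a$. Note that $B\ge\log k$.
\item Let $\lambda$ be the largest absolute row sum of $L$. For $w\ge0$, the absolute row sums of $T_{-w}$ are at most $e^{\lambda w}$.
\item For $h>0$, choose $\beta_h\in(0,1)$ so that $T_h$ is a mixture of the uniform-output channel, with weight $\beta_h$, and another channel.
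\end{itemize}
Convexity and data processing give $J(v+h)\le(1-\beta_h)J(v)$. Pinsker's inequality and the bound on $T_{-v}$ give $J(v)\ge ce^{-2\lambda v}$. Hence the continuous function $J$ is strictly decreasing, and
\begin{equation}\label{eq:J}
J(v)=e^{-\Theta(v)}\quad\text{as }v\to\infty .
\end{equation}

\subsection{Worse than the Worst Scanner}

A short calibration sometimes mistakes the best scanner for the worst. The method then adds too little noise, and its output is unusually informative. Invariance forces the worst scanner to produce such outputs equally often. The calibration behind those outputs can also be mistaken, and the argument repeats.

\textbf{Proposition 2:} Suppose that an $\varepsilon$-invariant harmonizer has cost at most $N$ and rate at least $R=J(b+j+1)+3\gamma$, where $j\ge0$ and $\gamma>0$. Then
\[
\exp^{(j)}\!\left(\frac{4B(BN+1)}{\gamma}\right)\ \ge\ \mu:=\min\left\{\log\frac1\varepsilon,\ \frac{n\gamma^2}{2B^2}\right\}.
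\]

\textbf{Proof:} For $i\ge0$, draw $y\sim\pi^n$ and $x\sim\T_{b+i}(y,\cdot)$, and run the harmonizer on $x$. Let $P_i$ be the law of $(y,z)$ when the phantom scans come from scanner $b$. Let $Q_i$ be its law when they come from scanner $a$. Since
\[
\T_{b+i}K_a=\T_{i+1}(\T_aK_a),\qquad \T_{b+i+1}K_b=\T_{i+1}(\T_bK_b),
\]
Eq.~\ref{eq:inv} gives $\|Q_i-P_{i+1}\|_{\rm TV}\le\varepsilon$.

In the experiment defining $P_i$, the input $x$ is the image under scanner $b$ of a label vector drawn from $\T_i(y,\cdot)$. Therefore $\E\tau\le N$ in that experiment. If $P_i(E)\ge q>0$, Markov's inequality shows that $E\cap\{\tau\le2N/q\}$ has probability at least $q/2$.

We now change measure, as in sequential testing \cite{wald}. Fix $y$, $x$ and the private randomness. Each sequence of at most $2N/q$ phantom outcomes is at least $e^{-2BN/q}$ times as likely under $a$ as under $b$. Thus
\begin{equation}\label{eq:step}
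P_i(E)\ge q\quad\Longrightarrow\quad P_{i+1}(E)\ge\frac q2e^{-2BN/q}-\varepsilon .
\end{equation}

We apply this to the event
\[
E=\{(y,z):P_0(y|z)\ge e^{n(R-\gamma)}\pi^n(y)\}.
\]
The variable $\log(P_0(y|z)/\pi^n(y))$ is at most $nB$ and has $P_0$-mean at least $nR$. So $nR\le n(R-\gamma)+nBP_0(E)$, which gives $P_0(E)\ge\gamma/B$. Also, for each $z$, the set $\{y:(y,z)\in E\}$ has $\pi^n$-measure at most $e^{-n(R-\gamma)}$.

Next we bound $P_{j+1}(E)$ by the usual strong converse argument \cite{wolf}. Put $v=b+j+1$ and
\[
\iota=\sum_{l=1}^n\log\frac{T_v(y_l,x_l)}{(\pi T_v)(x_l)}.
\]
In the experiment defining $P_{j+1}$, the summands are independent, lie in $[-B,B]$, and have mean $R-3\gamma$. By Hoeffding's inequality, $\iota>n(R-2\gamma)$ has probability at most $e^{-n\gamma^2/(2B^2)}$. Off this event, the law of $(y,x,z)$ is at most $e^{n(R-2\gamma)}$ times the product of the laws of $y$ and $(x,z)$. Since $\gamma\le B/3\le2B^2$, we obtain
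\begin{equation}\label{eq:end}
P_{j+1}(E)\le e^{-n\gamma^2/(2B^2)}+e^{-n\gamma}\le2e^{-\mu}.
\end{equation}

Define a decreasing sequence by $q_0=\gamma/B$ and $q_{i+1}=(q_i/4)e^{-2BN/q_i}$. We claim that $q_{j+1}\le2e^{-\mu}$. This is clear if $q_{j+1}<\varepsilon$. Otherwise, Eq.~\ref{eq:step} gives $P_i(E)\ge q_i$ for all $i\le j+1$ by induction, and Eq.~\ref{eq:end} proves the claim.

Finally, put $A=2BN+2$ and $w_i=2A/q_i\ge2A$. We have $4/q_i\le e^{2/q_i}$ and $w_i\le e^{w_i/2}$, so
\[
w_{i+1}\le2Ae^{w_i/2}\le e^{w_i}.
\]
Hence $\exp^{(j+1)}(w_0)\ge w_{j+1}\ge e^\mu$. Taking one logarithm completes the proof. \hfill$\square$

For fixed $R$, the quantity $\mu$ is at least a constant multiple of $m$. This proves the lower bound of Proposition 1. In particular, exact invariance with $o(n)$ scans has rate at most $J(2b-a)+o(1)$, although no scanner in $\mathcal S$ is that noisy.

\subsection{Coins from Phantoms}

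We use one outside result, due to Nacu and Peres \cite[Theorem 2 and Proposition 21]{np}. Let $f$ be real analytic on a closed interval contained in $(0,1)$, with values in $(0,1)$. Then a coin of bias $f(p)$ can be simulated from tosses of a coin of unknown bias $p$ in that interval. The number of tosses has exponential tails, uniformly in $p$, and so has bounded expectation.

Fix $0<\eta\le1/8$, and put $a'=a-\eta$ and $b'=b+\eta$. In Propositions 3 and 4, implied constants depend only on $L,a,\eta$. Every call to a procedure uses fresh scans, and the decision to make the call depends only on the past. Expected costs therefore add.

\textbf{Proposition 3:} Let $\Lambda\ge1$ be an integer, and let $\Phi$ be the standard normal distribution function. The following can be sampled exactly without knowing $s\in[a,b]$.
\begin{enumerate}
\item[(i)] For known $r\ge0$, coins of bias $e^{-r(s-a')}$ and $e^{-r(b'-s)}$, at cost $O(r)$.
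\item[(ii)] A variable with law $\mathcal N(s,1/\Lambda)$, at cost $O(\Lambda)$.
\item[(iii)] For known $d\ge4\eta$, and for $h=d+(s-a)$ or $h=d+(b-s)$, a coin of bias $e^{\Lambda\eta d}\,\Phi(-h\sqrt\Lambda)$, at cost $O(\Lambda)$.
\end{enumerate}

\textbf{Proof:} Scan each label once, and let $D$ be the $k\times k$ matrix whose rows are the indicators of the outcomes. Then $\det D\in\{-1,0,1\}$. The rows are independent, so $\E\det D=\det T_s=e^{s\operatorname{tr}L}$. Declaring heads with probability $(1+\det D)/2$ gives a coin of bias $p=(1+e^{s\operatorname{tr}L})/2$. Since $\operatorname{tr}L<0$, the level $s$ is an analytic function of $p\in(1/2,1)$. The Nacu--Peres theorem now gives a coin of bias $(s-a')/(b'-a')$ at cost $O(1)$.

(i) Toss this coin a Poisson number of times, with mean $r(b'-a')$. The events ``no heads'' and ``no tails'' have the two required probabilities. This Poisson device is standard \cite{bpr,dhkn}.

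(ii) Propose $g$ from the density proportional to $\exp(-g^2/2+\max\{a'g,b'g\})$. Using (i), accept with probability $e^{-g(b'-s)}$ if $g\ge0$, and with probability $e^{-|g|(s-a')}$ if $g<0$. An accepted value has density proportional to $e^{-g^2/2+sg}$, so its law is $\mathcal N(s,1)$. A proposal costs $O(1)$, and the acceptance probability is bounded below uniformly in $s$. Average $\Lambda$ accepted values.

(iii) By (ii) we can sample $\xi\sim\mathcal N(h-2\eta,1/\Lambda)$. The density of $\mathcal N(h,1/\Lambda)$ relative to this law is $e^{2\Lambda\eta(\xi-h+\eta)}$. Therefore
\[
e^{\Lambda\eta d}\,\Phi(-h\sqrt\Lambda)
=e^{-\Lambda\eta(d-4\eta)}\cdot e^{-2\Lambda\eta(h-d+\eta)}\cdot\E\big[\mathbf 1_{\{\xi<0\}}e^{2\Lambda\eta\xi}\big].
\]
The first factor is a known probability. The second is a coin from (i), because $h-d+\eta$ equals $s-a'$ or $b'-s$. The third is a coin obtained from one sample of $\xi$. Declare heads when all three independent coins show heads. \hfill$\square$

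\subsection{A Matching Harmonizer}

The method adds one random amount of noise $u$ to the whole cohort. It chooses $u$ so that the total $v=s+u$ has almost the same law on every scanner. Cheap calibrations screen the choices of $u$, so that expensive ones are rarely needed. A final repair removes the remaining dependence on $s$.

\textbf{Proposition 4:} Let $\kappa>0$ and $j\ge0$. Let $\Lambda_0>\dots>\Lambda_j\ge1$ be integers with $\Lambda_{i+1}\ge\eta^{-2}\log\Lambda_i$ for $i<j$. Put
\[
t_i=b+4\eta+i(1+8\eta),\qquad \alpha=\tfrac13e^{-\kappa(t_j-a)}.
\]
\begin{enumerate}
\item[(a)] Some harmonizer of cost $O(\Lambda_j/\alpha)$ is $\varepsilon$-invariant with $\varepsilon=e^{-8\eta^2\Lambda_0}/\alpha$.
\item[(b)] Some harmonizer of cost $O\big((\Lambda_j+e^{-n}(\kappa+\Lambda_0^2))/\alpha\big)$ is exactly invariant, provided that
\begin{equation}\label{eq:cond}
\eta\Lambda_0\ge\lambda n+\kappa+1,\qquad
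4\eta^2\Lambda_0\ge n(1+\log k)+\log(2\kappa)+\kappa(b'-a').
\end{equation}
\end{enumerate}
Both output $z\in\mathcal Y^n$. For every $r>0$, both have rate at least
\begin{equation}\label{eq:rate}
\left(1-3e^{-\kappa r}-\frac{e^{-n}}{\alpha}\right)J(t_j+r)-\frac{(k^2+1)\log(n+1)}n .
\end{equation}

\textbf{Proof:} Define
\[
\theta_i(v)=\Phi\big((v-t_i)\sqrt{\Lambda_i}\big),\qquad \theta(v)=\prod_{i=0}^j\theta_i(v).
\]
The thresholds are more than one unit apart, and $\prod_{l\ge0}\Phi(l)>1/3$. Together with the Gaussian tail bound, this gives
\begin{equation}\label{eq:theta}
\theta(v)\ge\tfrac13\ \text{ for }v\ge t_j,\qquad
\theta_i(v)\le e^{-8\eta^2\Lambda_i}\ \text{ for }v\le t_i-4\eta .
\end{equation}

\emph{Step 1: for known $u\ge0$, a coin of bias $\theta(s+u)$ costs $O(\Lambda_j)$.}
Toss independent coins of bias $\theta_i(s+u)$ in the order $i=j,j-1,\dots,0$, and stop at the first tail. Declare heads if no tail occurs. Coin $i$ is implemented in one of two ways, according to the known number $d=u+a-t_i$.

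If $d\ge4\eta$, then $1-\theta_i(s+u)=\Phi(-(d+s-a)\sqrt{\Lambda_i})$. With probability $e^{-\Lambda_i\eta d}$, toss the coin of Proposition 3(iii) and report the opposite outcome. Otherwise report heads without scanning. The cost is $O(\Lambda_ie^{-4\eta^2\Lambda_i})$.

If $d<4\eta$, sample $\hat s\sim\mathcal N(s,1/\Lambda_i)$ and report heads when $\hat s+u\ge t_i$. This costs $O(\Lambda_i)$ if coin $i$ is reached. For $i<j$, however,
\[
s+u\le a+1+u<t_i+1+4\eta=t_{i+1}-4\eta .
\]
By Eq.~\ref{eq:theta}, coin $i+1$ then shows heads with probability at most $e^{-8\eta^2\Lambda_{i+1}}\le\Lambda_i^{-8}$. So coin $i$ contributes only $O(\Lambda_i^{-7})$.

The $\Lambda_i$ are distinct positive integers, so the contributions of all $i<j$ sum to $O(1)$. The total is $O(\Lambda_j)$, uniformly in $j$ and $u$.

\emph{Step 2: ordinary rounds.}
An ordinary round draws $u$ from the exponential law of rate $\kappa$ and tosses the coin of Step 1. On heads it outputs $z\sim\T_u(x,\cdot)$, and on tails it fails. Its substochastic kernel is
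\begin{equation}\label{eq:ord}
\int_0^\infty\kappa e^{-\kappa u}\theta(s+u)\T_u\,du .
\end{equation}
By Eq.~\ref{eq:theta}, it succeeds with probability at least $\alpha$. Given success, $v=s+u$ is independent of $(y,x)$ and has density proportional to $e^{-\kappa v}\theta(v)$ on $[s,\infty)$. Given $y$ and $v$, the output has law $\T_v(y,\cdot)$. Since $1/3\le\theta\le1$ on $[t_j,\infty)$,
\begin{equation}\label{eq:tail}
\Pr(v>t_j+r\mid\text{success})\le3e^{-\kappa r}.
\end{equation}

For (a), repeat ordinary rounds until one succeeds. The cost is $O(\Lambda_j/\alpha)$. If $s<s'$, the law of $v$ at scanner $s'$ is its law at scanner $s$ conditioned on $v\ge s'$. The distance between these laws is at most the probability of $v<b$ at scanner $s$. Since $b=t_0-4\eta$, Eq.~\ref{eq:theta} bounds this by $e^{-8\eta^2\Lambda_0}/\alpha$. This proves the invariance in (a).

\emph{Step 3: repair rounds.}
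Invariance would be exact if the integral in Eq.~\ref{eq:ord} included negative $u$. The matrices $\T_u$ with $u<0$ have negative entries, but their weights are so small that a little uniform output can absorb them. Paes Leme and Niazadeh \cite{pln} use a related correction of a rare signed residual in factories for polytopes.

Let $U$ be the $k^n\times k^n$ matrix with all entries $k^{-n}$. For $w\ge0$ put
\[
\psi(w)=\kappa\exp\big(n+\kappa(b'-a')+(\kappa+1)w-\Lambda_0\eta(4\eta+w)\big).
\]
Eq.~\ref{eq:cond} gives $\psi(w)e^{\lambda nw}\le k^{-n}/2$. The entries of $\T_{-w}$ are at most $e^{\lambda nw}$ in absolute value. Hence, for $\chi\in\{0,1\}$, the matrix $\frac12U+\chi\psi(w)\T_{-w}$ is nonnegative, and all its row sums equal $\frac12+\chi\psi(w)\le1$.

A repair round proceeds as follows.
\begin{enumerate}
\item Fail at once with probability $1-e^{-n}$. Otherwise toss a coin of bias $e^{-\kappa(b'-s)}$, and fail on tails.
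\item Draw $w$ from the exponential law of rate one. Toss a coin $\chi$ of bias
\[
e^{-\kappa(s-a')}\cdot e^{\Lambda_0\eta(4\eta+w)}\theta_0(s-w)\cdot\prod_{i=1}^j\theta_i(s-w).
\]
The three factors come from parts (i), (iii) and (ii) of Proposition 3. In (iii) we take $d=4\eta+w$ and $h=d+(b-s)$.
\item Output $z$ according to row $x$ of $\frac12U+\chi\psi(w)\T_{-w}$, and fail with the remaining probability.
\end{enumerate}
Since $\sum_i\Lambda_i\le\Lambda_0^2$, the round costs $O(e^{-n}(\kappa+\Lambda_0^2))$. Multiplying the probabilities, we find that its kernel is
\begin{equation}\label{eq:rep}
\tfrac12e^{-n-\kappa(b'-s)}U+\int_0^\infty\kappa e^{\kappa w}\theta(s-w)\T_{-w}\,dw .
\end{equation}
The bound on $\psi$ shows that this integral converges absolutely.

For (b), let a fair coin decide whether each round is ordinary or a repair, and stop at the first success. The kernel $F_s$ of one round is the average of Eqs.~\ref{eq:ord} and \ref{eq:rep}. Since $\T_sU=U$ and $\T_s\T_u=\T_{s+u}$,
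\[
\T_sF_s=\frac{e^{\kappa s}}2\left[\tfrac12e^{-n-\kappa b'}U+\int_{-\infty}^\infty\kappa e^{-\kappa v}\theta(v)\T_v\,dv\right].
\]
All rows of $F_s$ have the same sum, and $K_s$ is $F_s$ divided by that sum. Thus $\T_sK_s$ is the bracketed matrix normalized to have row sums one. It does not depend on $s$, so invariance is exact.

The expected number of rounds is at most $2/\alpha$, which gives the stated cost. The output comes from a repair with probability at most $e^{-n}/\alpha$.

\emph{Step 4: information.}
Fix $s$. The type of the successful round is independent of $y$, and revealing it adds at most $\log2$ to $I(y,z)$. Condition on its being ordinary. Then $v$ is independent of $y$, and $I(y,z\mid v)=n\E J(v)$. The table of counts of the pairs $(y_l,z_l)$ is sufficient for $v$ and takes at most $(n+1)^{k^2}$ values. Hence, under this conditioning,
\[
I(y,z)\ge I(y,z\mid v)-I\big(v,(y,z)\big)\ge n\E J(v)-k^2\log(n+1).
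\]
Eq.~\ref{eq:tail}, the monotonicity of $J$, and the bound on the repair probability now give Eq.~\ref{eq:rate}. \hfill$\square$

\textbf{Proof of the upper bound in Proposition 1:} Since $R<J(b+j)$, we can choose $\eta$ with $J(t_j+\eta)>R$. Then choose $\kappa$ with $(1-3e^{-\kappa\eta})J(t_j+\eta)>R$. Now $\alpha$ is a constant. For a large constant $M$, set
\[
\Lambda_0=\lceil Mm\rceil,\qquad \Lambda_{i+1}=\lceil\eta^{-2}\log\Lambda_i\rceil\quad(i<j).
\]
For large $m$ this sequence is strictly decreasing, and $\Lambda_j=O(\log^{(j)}m)$.

If $m=n$, then Eq.~\ref{eq:cond} holds and we use Proposition 4(b). Otherwise $\varepsilon=e^{-m}\ge e^{-8\eta^2\Lambda_0}/\alpha$, and we use Proposition 4(a). In both cases the cost is $O(\log^{(j)}m)$. Since $n\ge m$, Eq.~\ref{eq:rate} with $r=\eta$ exceeds $R$ once $m$ is large. \hfill$\square$

\subsection{Cases with a Constant Budget}

Let $\log^*n$ be the least $\ell$ with $\log^{(\ell)}n\le1$. Propositions 2 and 4 are uniform in $j$, so they also describe the bottom of the staircase.

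\textbf{Proposition 5:} There is a constant $N_0$, depending only on the model, with the following property. For each fixed $N\ge N_0$, the supremum of the rates of exactly invariant harmonizers of cost at most $N$ is $\exp(-\Theta(\log^*n))$ as $n\to\infty$.

\textbf{Proof:} Put $\ell=\log^*n$. For the upper bound on the rate, take $j=\lfloor\ell/2\rfloor$ and $\gamma=e^{-\ell}$. If the rate were at least $J(b+j+1)+3\gamma$, Proposition 2 would give
\[
\exp^{(j)}(Ce^\ell)\ge ne^{-2\ell}/(2B^2)\ge\log n
\]
for large $n$. Applying $\log^*$ gives $j+\log^*(Ce^\ell)\ge\ell-1$, which is false for large $\ell$. By Eq.~\ref{eq:J}, the rate is therefore $e^{-\Omega(\ell)}$.

For the lower bound, take $\eta=1/8$ and $\Lambda_0=Mn$. Here $M$ is an integer large enough that Eq.~\ref{eq:cond} holds for all $\kappa\le1$. Choose a constant $\Lambda_*$ such that, for $\Lambda>\Lambda_*$, the map $\Lambda\mapsto\lceil64\log\Lambda\rceil$ gives a value below $\Lambda$, and its second iterate gives a value below $\log\Lambda$. Iterate from $\Lambda_0$ until the first $\Lambda_j\le\Lambda_*$. For large $n$ we have $1\le j=O(\ell)$.

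Apply Proposition 4(b) with $\kappa=1/j$ and $r=2j$. Since $t_j-a\le4j$, we have $\alpha\ge e^{-4}/3$, so the cost is bounded by a constant $N_0$. Since $1-3e^{-2}>1/2$, the rate is at least $\frac12J(a+6j)-O(n^{-1}\log n)$. By Eq.~\ref{eq:J}, this is $e^{-O(\ell)}$. \hfill$\square$

It matters that the budget is an expectation. Suppose that $\tau$ has a fixed upper bound and that $\mathcal S$ is infinite. Then each probability $\T_sK_s(y,E)$ is a polynomial in the entries of $T_s$, and so is analytic in $s$. Exact invariance makes it constant for all $s>0$. Letting $s\to\infty$ shows that $z$ is independent of $y$.

\subsection{Cases with Independent Outputs}

Our harmonizer shares one random noise level across the cohort. Some dependence of this kind is needed for any saving over a separate factory for each subject.

\textbf{Proposition 6:} Suppose that an exactly invariant harmonizer has rate $R$ and satisfies $p(z|y)=\prod_{l=1}^nV_l(y_l,z_l)$, for channels $V_l$ with finite output alphabets. Then its cost $N$ is at least $cR^2n$, where $c>0$ depends only on the model.

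\textbf{Proof:} Inverting $\T_s$ gives $K_s=\bigotimes_lT_{-s}V_l$. Each factor is a marginal of $K_s$, and hence is a channel. Write $A_l=T_{-b}V_l$ for the factors of $K_b$. The factors of $K_a$ are then $T_1A_l$. Let $d_l$ be the largest total variation distance between corresponding rows of $A_l$ and $T_1A_l$.

The log-likelihood ratio of a calibration record between scanners $b$ and $a$ is at most $B\tau$. Draw $x$ from $(\pi T_b)^n$, under which each $x_l$ takes each value with probability at least $e^{-B}$. Data processing and Pinsker's inequality give
\[
BN\ge\E\,\mathrm{KL}\big(K_b(x,\cdot)\,\|\,K_a(x,\cdot)\big)\ge2e^{-B}\sum_ld_l^2 .
\]
Let $\delta_l$ be the total variation diameter of the rows of $A_l$. The rows of $T_1A_l$ have diameter at most $(1-\beta_1)\delta_l$. So $\delta_l\le2d_l+(1-\beta_1)\delta_l$, that is, $\delta_l\le2d_l/\beta_1$.

The rows of $V_l=T_bA_l$ have diameter at most $\delta_l$, so they share a common part of mass at least $1-k\delta_l$. By convexity, $I(y_l,z_l)\le k\delta_l\log k$. Summing and applying the Cauchy--Schwarz inequality gives $nR\le C\sqrt{nN}$. \hfill$\square$

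\section{Implications and Limitations}

For exact invariance, the optimal rate is flat over wide ranges of budgets. If $j\ge1$ and
\[
\log^{(j)}n\ll N\ll\log^{(j-1)}n,
\]
then Proposition 1 shows that it converges to $J(b+j\Delta)$. For example, $n^{0.99}$ phantom scans are asymptotically worth no more than $(\log n)^2$. The limit is also the same whether the scanner is one of two known models or has an arbitrary noise level between them.

As a concrete case, take fair binary labels and scanners that flip between $5\%$ and $15\%$ of them. Budgets of order $n$, $\log n$ and $\log\log n$, with large constants, approach the information of scanners with error rates $15\%$, $22.8\%$ and $28.8\%$.

The best scanner also matters. In \cite{mg} its extra quality simply goes unused. With sublinear calibration it is harmful, because it sets the step size $\Delta$. If the two possible scanners have error rates $5\%$ and $15\%$, improving the first to $1\%$ moves the second step from $22.8\%$ to $25\%$.

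The results concern finite alphabets and a known one-parameter noise family. We have not optimized constants, and we do not determine the cost at the corner rates $R=J(b+j\Delta)$. Only phantom scans are counted as cost, and the efficient methods make long calibration runs on rare occasions. Finally, two separately harmonized cohorts receive different values of $v$. Their outputs reveal nothing about the hardware, but they retain a shared random effect within each cohort. Proposition 6 shows that, at any fixed positive rate, making the subjects independent brings the cost back to order $n$.

\subsection*{Broader Impacts}

These are mathematical results about an idealized noise model. The harmonizer deliberately degrades images and has not been evaluated for clinical use.

\end{document}
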